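# Norm-Free Random Tables: The Optimality of Discretely-Induced Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the *discretely-induced random features* (DIRFs) of Likhosherstov et al. [1] can be improved. Softmax attention is unchanged when a query coordinate is scaled up and the matching key coordinate is scaled down. We prove that, in the worst case over such rescalings, every unbiased symmetric or analytic random feature (RF) is dominated by a DIRF, for all convex losses at once. For nonnegative inputs in $\mathbb R^d$ with logits at most $\beta$ and arbitrary norms, we construct positive, bounded DIRFs with relative second moment at most $\exp(\kappa(\beta^2d)^{1/3})$, where $\kappa=1.635\ldots$. The constant is asymptotically optimal among symmetric or analytic mechanisms, even signed and coupled ones. The order of the exponent is optimal among all unbiased mechanisms. For fixed $\beta$, the features behind FAVOR++ and FAVOR# incur $\exp(\Omega(\sqrt d))$ even when tuned to the data. Finally, on boxes of moderate width, a zero-inflated Poisson DIRF is exactly minimax among all real RFs.

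## 1 Introduction & related work

Random features replace a kernel matrix by an unbiased low-rank estimate [2]. Positive RFs made this approach usable for softmax attention [3], and much subsequent work has aimed to lower their variance. Likhosherstov et al. [1] proposed two families. *Optimal positive RFs* (OPRFs) are exponentials of Gaussian projections and underlie FAVOR++. DIRFs are randomly sampled Taylor monomials. That paper recommends OPRFs and leaves the choice of sampling distribution for DIRFs open [1, Section 6]. Later work developed the exponential family through matrix parameters (FAVOR# [4]), couplings [5] and data-aware sampling [6].

The variance of exponential RFs grows with the norms of queries and keys, although attention depends only on their inner products. Replacing $(\mathbf x,\mathbf y)$ by $(\mathbf D\mathbf x,\mathbf D^{-1}\mathbf y)$ for a positive diagonal $\mathbf D$ changes no logit, yet it can make the variance of a fixed OPRF arbitrarily large. FAVOR# responds by estimating a rebalancing from the data. The variance formulas for DIRFs in [1], on the other hand, already have the required symmetry: once divided by the squared kernel, they depend only on the products $x_ly_l$. This suggests two questions.

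*Can any RF beat DIRFs if its accuracy must survive rescaling? What is the least variance that a bound on the logits alone can guarantee?*

For symmetric or analytic features, the answer to the first question is no (Theorem 3.1). The answer to the second is a cube-root law (Theorems 3.2 & 3.3). We also find the optimal DIRF on boxes of moderate width and show that no real RF of any form improves on it (Theorem 3.4). We then compute the smallest norm-free almost-sure bound, which gives exponential tails (Theorem 4.1). Finally, we separate the new features from earlier ones (Theorem 4.2) and show that a sign condition on the inputs is needed (Theorem 4.3).

The closest lower bound is that of Otsuka et al. [7]. They show that the minimax absolute variance on a ball of radius $R$ has order $e^{2R^2}$, matched up to a constant factor by trigonometric RFs. Their nuclear-norm inequality, which also follows from the theory of unbiased low-rank approximation [8, 9], is our Lemma 2.2. We study relative variance, mostly on domains with no norm bound, and our sharp lower bound there needs a different argument. Sernau et al. [10] show that symmetric representations all have the same *average* variance under optimal importance sampling. In the worst case over rescalings, by contrast, the monomial representation dominates.

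Taylor and Maclaurin features go back to [11, 12], with optimized degree allocation in [13]. The proof of Theorem 3.1 borrows the degeneration to initial monomials from Gröbner theory [14]. Its conclusion is in the spirit of the Hunt–Stein theorem [15].

## 2 Prerequisites

### 2.1 Mechanisms and their relative variance

Let $K(\mathbf x,\mathbf y)=\exp(\mathbf x^\top\mathbf y)$. A *mechanism with $M$ features* on $\mathcal D\subset\mathbb R^d\times\mathbb R^d$ consists of a random object $\omega$ and $\mathbb R^M$-valued maps $f^{(1)},f^{(2)}$, measurable in $\omega$, such that

$$\widehat K(\mathbf x,\mathbf y)=f^{(1)}(\omega,\mathbf x)^\top f^{(2)}(\omega,\mathbf y),\qquad \mathbb E\widehat K=K\ \text{ on }\mathcal D .$$

The features may be signed and arbitrarily dependent, so orthogonal and simplex ensembles are included. A complex feature counts as two real ones. We say *positive* for features that are nonnegative. Write

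$$Z=\widehat K/K,\qquad r(\mathbf x,\mathbf y)=\mathbb EZ(\mathbf x,\mathbf y)^2,\qquad V=\sup_{\mathcal D}r .$$

The relative variance is $r-1$, and averaging $n$ independent copies divides it by $n$. Multiplying both kernel and estimator by positive functions of $\mathbf x$ and of $\mathbf y$ leaves $Z$ unchanged. All results therefore hold for the Gaussian kernel too.

A mechanism is *regular* if, for each $\omega$, the map $f^{(2)}(\omega,\cdot)$ is given by a convergent power series near the origin. The trigonometric, exponential and monomial features of [1–5, 12] are regular. For symmetric mechanisms, regularity is automatic.

**Lemma 2.1.** *Suppose $f^{(1)}=f^{(2)}$ is a mechanism on $\mathcal X\times\mathcal X$, where $\mathcal X$ is $\mathbb R^d$ or $[0,\infty)^d$. Then there is a regular mechanism that agrees with it almost surely at each input.*

**Lemma 2.2** (see [7–9])**.** *Let $\mathcal K$ be the kernel matrix of a finite set $X\times Y\subset\mathcal D$, with rows and columns multiplied by any positive weights. Every mechanism on $\mathcal D$ satisfies $MV\ge\|\mathcal K\|_*^2/\|\mathcal K\|_F^2$, where the norms are the nuclear and Frobenius norms. In particular, if $X=Y$ and $\nu$ is a probability measure on $X$, then*

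$$MV\ge\Big(\iint e^{-\|\mathbf x-\mathbf y\|^2}\,d\nu(\mathbf x)\,d\nu(\mathbf y)\Big)^{-1}.\tag{1}$$

### 2.2 Existing exponential and discrete random features

*Gaussian-exponential RFs* are specified by an invertible matrix $\mathbf T$ and a nondegenerate Gaussian law $\mathcal G$:

$$\omega\sim\mathcal G,\qquad Z(\mathbf x,\mathbf y)=\frac{d\,\mathcal N(\mathbf T\mathbf x+\mathbf T^{-\top}\mathbf y,\ \mathbf I)}{d\mathcal G}(\omega).\tag{2}$$

Expanding the square in the density shows that $KZ$ factorizes. With $\mathbf T=\mathbf I$, the choice $\mathcal G=\mathcal N(\mathbf 0,\mathbf I)$ gives the PosRFs of [3], and $\mathcal G=\mathcal N(\mathbf 0,(1-4A)\mathbf I)$ gives OPRFs. The dense-exponential RFs of [4] also have the form (2), after a linear change of $\omega$.

Let $\mathbb N=\{0,1,\dots\}$. For $k\in\mathbb N^d$ we use multi-index notation. Coordinatewise products and quotients are written $\mathbf x\circ\mathbf y$ and $\lambda/\mathbf x$. Given a law $p$ with full support on $\mathbb N^d$, the *DIRF* draws $k\sim p$ and sets

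$$f^{(1)}(k,\mathbf x)=f^{(2)}(k,\mathbf x)=\mathbf x^k/\sqrt{k!\,p_k}.$$

Product laws were used in [1], and we allow all laws. DIRFs are positive on nonnegative inputs. With $\lambda=\mathbf x\circ\mathbf y$ and $\mathrm{Poi}_\lambda(k)=e^{-\mathbf 1^\top\lambda}\lambda^k/k!$,

$$Z=\frac{\mathrm{Poi}_\lambda(k)}{p_k},\qquad r=\sum_k\frac{\mathrm{Poi}_\lambda(k)^2}{p_k}.\tag{3}$$

Poisson and geometric coordinates give the PoisRFs and GeomRFs of [1].

### 2.3 Bounded logits in Transformers

Our main domain is

$$\mathcal D_\beta=\{(\mathbf x,\mathbf y):\ \mathbf x,\mathbf y\in[0,\infty)^d,\ \mathbf x^\top\mathbf y\le\beta\},\qquad\beta>0 .$$

Put $N=(\beta^2d)^{1/3}$. The *high-dimensional regime* means $N\to\infty$ and $\beta/d\to0$, so that $\beta=o(N)$ and $N=o(d)$. It includes fixed $\beta$ with $d\to\infty$.

For positive mechanisms, $V$ controls the attention error at every sequence length. Let $\alpha$ be a row of attention weights. Its approximation is $\widehat\alpha_j\propto\alpha_jZ_j$, or any probability vector if all $Z_j$ vanish. The triangle inequality gives $\|\widehat\alpha-\alpha\|_1\le2\sum_j\alpha_j|Z_j-1|$, and hence $\mathbb E\|\widehat\alpha-\alpha\|_1\le2\sqrt{V-1}$.

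## 3 Norm-Free Random Tables

We now state the main results. Proofs are deferred to the Appendix.

### 3.1 DIRFs form a complete class

For fixed $\lambda$, the pairs $(\mathbf x,\lambda/\mathbf x)$ with $\mathbf x\in(0,\infty)^d$ are rescalings of one another. Below, $\sup_{\mathbf x}$ ranges over these pairs.

**Theorem 3.1** (Complete class)**.** *Let $\Lambda\subset\mathbb R^d$ have nonempty interior. Consider a regular mechanism with $M$ features that is unbiased at all pairs $(\mathbf x,\lambda/\mathbf x)$ with $\lambda\in\Lambda$. Assume $\sup_{\mathbf x}r(\mathbf x,\lambda/\mathbf x)<\infty$ for each $\lambda\in\Lambda$. Then there is a random polynomial $P$ with at most $M$ monomials such that, for all $\lambda\in\Lambda$ and all convex $\Phi:\mathbb R\to[0,\infty)$,*

$$\mathbb EP(\lambda)=e^{\mathbf 1^\top\lambda},\qquad \mathbb E\,\Phi(P(\lambda))\le\sup_{\mathbf x}\mathbb E\,\Phi\big(\widehat K(\mathbf x,\lambda/\mathbf x)\big).$$

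*If $M=1$, then $P(\mathbf x\circ\mathbf y)$ can be taken to be a DIRF estimator.*

**Note:** One DIRF works for every $\lambda$ and every convex loss, including variance, higher absolute moments and moment generating functions. In one dimension its law is essentially that of the order of vanishing of $f^{(2)}(\omega,\cdot)$ at zero. On a domain closed under rescaling, optimizing over all regular RFs thus reduces to choosing $p$ in (3).

### 3.2 Logit-optimal random features (LogitRFs)

Define

$$a=\max_{t>0}\frac{t^2}{e^t-1}=0.6476\ldots,\qquad\kappa=3(a/4)^{1/3}=1.635\ldots$$

For $\theta>0$, put $\gamma=2+\theta$ and $\delta=2/\gamma$. A *LogitRF* is the DIRF whose coordinates are i.i.d. with probabilities proportional to

$$w_0=1,\qquad w_1=\frac{a\gamma^{-2}}{1-(1-a)\delta},\qquad w_k=\frac1{2\delta}\binom{2k}{k}\gamma^{-2k}\quad(k\ge2).\tag{4}$$

These weights decay only geometrically, so at each input the feature is bounded as a function of $k$.

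**Theorem 3.2** (Upper bound)**.** *For all nonnegative $\mathbf x,\mathbf y$, LogitRFs satisfy*

$$r(\mathbf x,\mathbf y)\le\exp\big(ad/\theta^2+\theta\,\mathbf x^\top\mathbf y\big).$$

*With $\theta=(2ad/\beta)^{1/3}$, this gives $V\le e^{\kappa N}$ on $\mathcal D_\beta$ for every $\beta$ and $d$.*

**Theorem 3.3** (Lower bounds)**.** *In the high-dimensional regime, the following hold uniformly over mechanisms.*

*(a) Every regular mechanism on $\mathcal D_\beta$ has $MV\ge e^{(\kappa-o(1))N}$.*

*(b) There is a finite set $X\times Y\subset\mathcal D_\beta$ on which every mechanism, regular or not, has $MV\ge e^{(\kappa_0-o(1))N}$, where $\kappa_0=4^{-1/3}\log4=0.873\ldots$*

**Note:** Among regular mechanisms, $e^{(\kappa+o(1))N}$ features are therefore necessary and sufficient for relative variance at most one. Neither negative values nor couplings improve on the exponent of i.i.d. LogitRFs. Part (b) allows the mechanism to know the whole dataset in advance, and even then only the constant in the exponent can change.

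### 3.3 Zero-inflated Poisson random features (ZipRFs)

Now let queries and keys range over two axis-parallel boxes, with no sign restriction. Let $\mu_l>0$ be the product of their side lengths in coordinate $l$. Following the shift in [1, Section 3.2.3], move the lower corner of each box to the origin. This multiplies $K$ by a function of $\mathbf x$ and a function of $\mathbf y$.

A *ZipRF* is the DIRF on the shifted inputs whose coordinates are independent, with

$$k_l\sim\tfrac12\,\delta_0+\tfrac12\,\mathrm{Poi}_{\mu_l}.$$

Thus a fair coin decides whether $k_l$ is zero or Poisson. Let $\zeta=1.839\ldots$ be the real root of $\zeta^3=\zeta^2+\zeta+1$, and put $\mu^*=4\log\zeta=2.437\ldots$

**Theorem 3.4** (Exact minimax variance on boxes)**.** *Let $v=\prod_{l=1}^d 2/(1+e^{-\mu_l})$.*

*(a) Every mechanism on the two boxes has $MV\ge v$.*

*(b) If all $\mu_l\le\mu^*$, the ZipRF has $V=v$, and it is the only DIRF on the shifted inputs that does. If some $\mu_l>\mu^*$, the inequality in (a) is strict.*

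*(c) If all $\mu_l=\mu$, every mechanism has $MV\ge(\mu/\pi)^{d/2}$. As $\mu\to\infty$, some DIRF has $V^{1/d}\le(1+o(1))\sqrt{\mu/\pi}$, uniformly in $d$.*

**Note:** Regularity is not assumed here. When all $\mu_l\le\mu^*$, averaging $M$ independent ZipRFs gives worst-case relative variance $(v-1)/M$, and no coupled mechanism goes below $v/M-1$.

## 4 Additional theoretical results

A main goal of [1] was to combine positivity with boundedness, and so obtain exponential tails. Theorem 3.1 identifies the best norm-free bound. The optimal law is Shtarkov's normalized maximum likelihood distribution [16] for the Poisson family.

**Theorem 4.1** (Optimal boundedness)**.** *Among regular mechanisms with $M=1$ on $\mathcal D_\beta$, the least $B$ such that $|Z|\le B$ almost surely at every pair is*

$$B^*=\sum_{k\in\mathbb N^d}\ \max_{\lambda\ge0,\ \mathbf 1^\top\lambda\le\beta}\mathrm{Poi}_\lambda(k)\ \le\ \exp\big(2\sqrt{\beta d/e}\big).$$

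*It is attained by the DIRF with $p_k$ proportional to the $k$-th summand. If $\beta d\to\infty$ and $\beta/d\to0$, then $\log B^*=(2+o(1))\sqrt{\beta d/e}$.*

By the multiplicative Chernoff bound, the average of $M$ independent such features satisfies $\mathbb P[|Z-1|\ge\epsilon]\le2\exp(-M\epsilon^2/(3B^*))$ for $0<\epsilon\le1$.

We next place the earlier features on the same scale. Gaussian-exponential RFs have $V=\infty$ on $\mathcal D_\beta$, so we test them on a finite dataset to which they may be tuned.

**Theorem 4.2** (Earlier mechanisms)**.**

*(a) On $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}\times\{0,\beta\}^d\subset\mathcal D_\beta$, every RF of the form (2) has $V\ge\big(1+\beta/(2\sqrt d)\big)^{d/2}$.*

*(b) On $\mathcal D_\beta$, every PoisRF has $V\ge\exp(2\beta\sqrt d-2\beta)$.*

*(c) On $\mathcal D_\beta$, the best GeomRF has $V=e^{(3+o(1))N}$ in the high-dimensional regime.*

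So GeomRFs already have the right order of exponent, and the best possible improvement lowers their constant from $3$ to $\kappa$.

Finally, a logit-only guarantee is impossible for regular mechanisms on signed inputs.

**Theorem 4.3** (Signed inputs)**.** *For $d\ge2$ and $\beta>0$, every regular mechanism on $\{(\mathbf x,\mathbf y):|\mathbf x^\top\mathbf y|\le\beta\}$ has $V=\infty$, whatever its number of features.*

## 5 Comparing variances

We evaluate the closed-form expressions at the scale highlighted in [1], namely $\|\mathbf x+\mathbf y\|^2=100$. Queries and keys range over $[-5/\sqrt d,5/\sqrt d]^d$. Then $\mu=100/d$, and the largest value of $\|\mathbf x+\mathbf y\|^2$ is $100$.

For OPRFs, $r=\big(\tfrac{1+\rho}{2\sqrt\rho}\big)^de^{\rho\|\mathbf x+\mathbf y\|^2}$, and we choose $\rho$ for the worst pair using [1, Theorem 3.3]. For PoisRFs shifted to the corner (PoisRF+), the best rate is $\mu/2$.

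**Table 1:** Worst-case $\log V$ of one feature. The last column is the minimum over all real RFs.

| $d$ | PosRF | OPRF | PoisRF+ | ZipRF |
|---|---|---|---|---|
| 64 | 100 | 38.8 | 50 | **32.2** |
| 128 | 100 | 51.7 | 50 | **40.5** |
| 1024 | 100 | 85.6 | 50 | **48.8** |
| $\to\infty$ | 100 | 100 | 50 | **50** |

On this cube with $d=64$, the gain of more than $e^{60}$ reported in [1] can be extended by a further factor of about $730$, and by no more. As $d$ grows, the optimal $V$ approaches the square root of the OPRF value.

## 6 Limitations of this work

Our criteria are worst-case. OPRFs can be better on typical pairs, and we have not trained models with the new features. The constant $\kappa$ is proved optimal for regular mechanisms. For arbitrary mechanisms we only place the constant between $\kappa_0$ and $\kappa$. We do not determine the exact minimax value on boxes with $\mu_l>\mu^*$.

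The lower bounds concern exactly unbiased estimators, as in [1]. Truncating the Taylor series [11, 17] gives relative error $\epsilon$ on $\mathcal D_\beta$ with $(d+1)^{O(1+\beta+\log(1/\epsilon))}$ features. For fixed $\beta$ and $\epsilon$, Theorem 3.3 therefore shows that unbiasedness itself has a superpolynomial cost.

## 7 Conclusion

Among symmetric or analytic RFs, DIRFs are optimal whenever accuracy must be independent of how scale is divided between queries and keys. Optimizing their sampling law yields a sharp cube-root law for nonnegative inputs with bounded logits, the best norm-free almost-sure bound, and exactly minimax features on boxes of moderate width.

## Appendix

### A.1 Proofs of Lemmas 2.1 & 2.2

*Lemma 2.1.* Write $f=f^{(1)}=f^{(2)}$. The vectors $f(\cdot,\mathbf x)\in L^2(\Omega;\mathbb R^M)$ and $\psi(\mathbf x)=(\mathbf x^k/\sqrt{k!})_k\in\ell^2$ have the same inner products. The vectors $\psi(\mathbf x)$, $\mathbf x\in\mathcal X$, span a dense subspace, because an entire power series vanishing on an open set is zero. Hence a linear isometry $J:\ell^2\to L^2$ maps $\psi(\mathbf x)$ to $f(\cdot,\mathbf x)$.

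Let $\xi_k$ be the image of the $k$-th unit vector. For every $R>0$,

$$\mathbb E\sum_k\|\xi_k\|\,R^{k_1+\dots+k_d}/\sqrt{k!}<\infty .$$

So $\sum_k\xi_k\mathbf x^k/\sqrt{k!}$ is entire outside a null set, on which we replace it by zero. At each $\mathbf x\in\mathcal X$ it equals $f(\omega,\mathbf x)$ almost surely. ∎

*Lemma 2.2.* The correspondingly weighted estimate $\widehat{\mathcal K}$ has rank at most $M$ and mean $\mathcal K$. Hence

$$\|\mathcal K\|_*\le\mathbb E\|\widehat{\mathcal K}\|_*\le\big(M\,\mathbb E\|\widehat{\mathcal K}\|_F^2\big)^{1/2}\le\sqrt{MV}\,\|\mathcal K\|_F .$$

For (1), take the entries $\sqrt{\nu(\mathbf x)\nu(\mathbf y)}\,e^{-\|\mathbf x-\mathbf y\|^2/2}$ on the support of $\nu$. This matrix is positive semidefinite with trace one. ∎

### A.2 Proof of Theorem 3.1

**Step 1: leading monomials.** Let $\mathbf q=(2,3,5,\dots)$ list the first $d$ primes. Order $\mathbb N^d$ by the distinct integers $\mathbf q^k$, and write $\prec$ for this order. Expand $f^{(2)}(\omega,\mathbf y)=\sum_kc_k(\omega)\mathbf y^k$ near zero. The coefficients $c_k\in\mathbb R^M$ are measurable, being limits of finite differences.

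Let $S(\omega)$ be the set of $k$ for which $c_k\notin\mathrm{span}\{c_j:j\prec k\}$. The vectors $c_k$ with $k\in S(\omega)$ are independent, so $|S(\omega)|\le M$. Every $c_j$ is a combination of those with $k\preceq j$. Applying a dual basis to $f^{(2)}$ gives convergent series $h_k$ with

$$f^{(2)}(\omega,\mathbf y)=\sum_{k\in S(\omega)}c_kh_k(\mathbf y),\qquad h_k(\mathbf y)=\mathbf y^k+\sum_{j\succ k}t_{kj}\mathbf y^j .$$

Put $\mathbf x_n=(q_1^n,\dots,q_d^n)$. For fixed $\omega$ and $\lambda$, dominated convergence gives

$$h_{k,n}(\lambda):=(\mathbf q^k)^n\,h_k(\lambda/\mathbf x_n)=\lambda^k+\sum_{j\succ k}t_{kj}\lambda^j(\mathbf q^k/\mathbf q^j)^n\longrightarrow\lambda^k.\tag{5}$$

Let $F_n(\lambda)=\widehat K(\mathbf x_n,\lambda/\mathbf x_n)$. Once $\lambda/\mathbf x_n$ is close enough to zero, $F_n(\lambda)$ is a combination of the $h_{k,n}(\lambda)$ with coefficients independent of $\lambda$. By assumption, $(F_n(\lambda))_n$ is bounded in $L^2$ for each $\lambda\in\Lambda$.

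**Step 2: interpolation.** The countably many events $\Omega_S=\{S(\omega)=S\}$ partition the probability space. Monomials are linearly independent on $\Lambda$. For each $S$, we can therefore choose points $\lambda^{S,1},\dots,\lambda^{S,|S|}\in\Lambda$ at which the evaluation matrix of $\{\lambda^k:k\in S\}$ is invertible. Let $\ell_{S,i}$ be the associated Lagrange polynomials in the span of these monomials.

Fix $\lambda\in\Lambda$. By (5), on $\Omega_S$ and for large $n$, the value $F_n(\lambda)$ is a combination of the $F_n(\lambda^{S,i})$ whose coefficients tend to $\ell_{S,i}(\lambda)$. Thus

$$\Delta_n=\mathbb 1_{\Omega_S}\Big(F_n(\lambda)-\sum_i\ell_{S,i}(\lambda)F_n(\lambda^{S,i})\Big)$$

satisfies $\Delta_n/\big(1+\sum_i|F_n(\lambda^{S,i})|\big)\to0$ pointwise. The denominators are bounded in $L^2$, so $\Delta_n\to0$ in probability. Since $\Delta_n$ is also bounded in $L^2$, it tends to zero weakly in $L^2$.

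**Step 3: the limit.** By a diagonal argument, pass to a subsequence along which every $F_n(\lambda^{S,i})$ has a weak limit $Y_{S,i}$. Define

$$P(\lambda)=\sum_i\ell_{S,i}(\lambda)\,Y_{S,i}\quad\text{on }\Omega_S .$$

This polynomial has at most $M$ monomials. By Step 2, every weak limit point of $F_n(\lambda)$ equals $P(\lambda)$ on each $\Omega_S$. So $F_n(\lambda)\to P(\lambda)$ weakly for every $\lambda\in\Lambda$, and the means converge.

The functional $Y\mapsto\mathbb E\Phi(Y)$ is convex, and it is lower semicontinuous on $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous, which proves the inequality.

**Step 4: one feature.** If $M=1$, write $P(\lambda)=W\lambda^{k(\omega)}$, with $W=0$ and $k(\omega)=0$ on $\Omega_\emptyset$. Choose an interior point $\lambda^0$ of $\Lambda$ with no zero coordinate. Since $\mathbb E|P(\lambda^0)|<\infty$, the numbers $b_k=\mathbb E[W\mathbb 1_{k(\omega)=k}]$ exist, and $\sum_kb_k\lambda^k$ converges absolutely on the open box $|\lambda_l|<|\lambda_l^0|$.

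That box meets the interior of $\Lambda$, where the sum equals $e^{\mathbf 1^\top\lambda}$. Hence $b_k=1/k!$. It follows that $p_k=\mathbb P[k(\omega)=k]$ is positive and

$$\mathbb E[P(\lambda)\mid k(\omega)=k]=\lambda^k/(k!\,p_k).$$

This is a DIRF estimator, and conditional Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.2

For scalar $\lambda\ge0$ and $t=\gamma\lambda$, the weights (4) give

$$\sum_{k\ge0}\frac{\lambda^{2k}}{k!^2w_k}=(1-\delta)\Big(1+\frac{t^2}a\Big)+\delta\,(2\cosh t-1)\le e^t.\tag{6}$$

Here $1+t^2/a\le e^t$ by the definition of $a$, and $2\cosh t-1\le e^t$ because $e^{-t}\le1$.

Since $\binom{2k}k4^{-k}\le3/8$ for $k\ge2$,

$$\sum_{k\ge1}w_k\le\frac a{\gamma^2}\Big(\frac1{1-(1-a)\delta}+\frac{3\delta}{4a(1-\delta^2)}\Big)\le\frac a{\gamma^2(1-\delta)^2}=\frac a{\theta^2}.$$

For the second inequality, compare coefficients of $\delta^j$ using $1/2\le a\le1$. In the bracket they are $1$ for $j=0$, then $1-a+3/(4a)\le2$ for $j=1$, and at most $5/2$ for $j\ge2$. In $(1-\delta)^{-2}$ they are $j+1$.

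By (3) and (6), $r\le\prod_l(1+a/\theta^2)\,e^{(\gamma-2)x_ly_l}$, which proves the first claim. For the stated $\theta$ we have $ad/\theta^2=\kappa N/3$ and $\theta\beta=2\kappa N/3$. ∎

### A.4 Proof of Theorem 3.3(a)

Theorem 3.1 reduces the problem to sparse polynomials. We show that such a polynomial cannot hide large coefficients through cancellation.

**Setup.** Since $V\ge1$, we may assume $M\le e^{\kappa N}$ and $V<\infty$. Let $t$ attain the maximum defining $a$, and put $\tau=t/2$. Stationarity gives

$$\tau=1-e^{-t}\in(0,1),\qquad a=4\tau e^{-t}.\tag{7}$$

Set $n=\lceil\kappa N/3\rceil$, $m=\lceil n/\tau\rceil$ and $\sigma=m/d$, so that $\sigma\to0$. Let $h$ be the least positive integer with

$$M^3\,32^m\,\sigma^h\le1.\tag{8}$$

Then $h=o(N)$, so eventually $n\le m-h$ and $2m\le d$. Define

$$\Gamma=\sum_{s\le h}\frac{(2m)^s}{s!}\le(2em/h)^h=e^{o(N)},\qquad R_j=\binom dj\Big/\binom mj .$$

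We will use $\binom ds\sigma^s\le m^s/s!$ and $R_{j+1}/R_j\ge1/\sigma$.

Take $P$ from Theorem 3.1 with $\Lambda=\{\lambda\ge0:\mathbf 1^\top\lambda\le\beta\}$. For $A\subset\{1,\dots,d\}$ with $|A|\le m$, write $P(A)=P(\frac\beta m\mathbf 1_A)$. Grouping monomials by support and applying Möbius inversion gives

$$P(A)=\sum_{T\subset A}W_T,\qquad W_T=\sum_{A\subset T}(-1)^{|T\setminus A|}P(A)\qquad(|T|\le m).\tag{9}$$

At most $M$ of the $W_T$ are nonzero, and $\mathbb EW_T=(e^{\beta/m}-1)^{|T|}$. Put

$$U=\sum_{j=0}^m\binom dj^{-1}\sum_{|A|=j}P(A)^2,\qquad\text{so that}\quad\mathbb EU\le(m+1)e^{2\beta}V=e^{o(N)}V .$$

We have $P(A)^2\le U\binom d{|A|}\le Ue^m\sigma^{-|A|}$. By (9),

$$|W_T|\le4^m\sqrt U\,\sigma^{-|T|/2}.\tag{10}$$

**Step 1: values on a small family.** We claim that for every realization of $P$, every $j\le n$, and every family $\mathcal F$ of at most $M2^m$ sets of size $j$,

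$$\sum_{A\in\mathcal F}P(A)^2\le e^{o(N)}\,UR_j,\tag{11}$$

with a deterministic factor $e^{o(N)}$ that does not depend on $j$ or $\mathcal F$.

For $j\le i\le m$, let $g_A(i)$ be the average of $P$ over the supersets of $A$ of size $i$. Then $g_A(j)=P(A)$ and

$$g_A(i)=\sum_TW_T\binom{i-j}{s}\Big/\binom{d-j}{s},\qquad s=|T\setminus A| .$$

Each ratio is a polynomial in $i$ of degree $s$, and it lies in $[0,\sigma^s]$ at these integers. By (10) and $|T|\le j+s$, the terms with $s>h$ have total absolute value at most

$$\eta=M4^m\sqrt U\,\sigma^{(h-j)/2}.$$

So $g_A$ is within $\eta$ of a polynomial of degree at most $h$. By (8), $|\mathcal F|\eta^2\le U\sigma^{-j}\le UR_j$.

Extrapolate that polynomial from the nodes $m-h,\dots,m$ to the point $j$. The absolute values of the Lagrange coefficients sum to at most $\sum_{u=0}^hm^h/(u!(h-u)!)\le\Gamma$. Therefore

$$|P(A)|\le\Gamma\max_{m-h\le i\le m}|g_A(i)|+2\Gamma\eta.\tag{12}$$

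Fix $i$ in this range, and give the sets of size $i$ the uniform probability measure. Let $\chi_A$ be the indicator of containing $A$, and let $\alpha=\binom ij/\binom dj$ be its mean. Then

$$g_A(i)=\langle P,\chi_A\rangle/\alpha,\qquad\langle\chi_A,\chi_B\rangle\le\alpha\,\sigma^{|B\setminus A|}.$$

Split the sets $B\in\mathcal F$ according to whether $|B\setminus A|\le h$. Each row sum of the Gram matrix of $(\chi_A)_{A\in\mathcal F}$ is then at most

$$\alpha\Big(\sum_{s\le h}\binom js\binom ds\sigma^s+M2^m\sigma^h\Big)\le2\alpha\Gamma^2 .$$

The same number bounds the operator norm of that matrix. Since $\langle P,P\rangle\le U$, we get $\sum_{A\in\mathcal F}g_A(i)^2\le2\Gamma^2U/\alpha$. Also,

$$1/\alpha=R_j\binom mj\Big/\binom ij\le R_j\binom m{m-i}\le\Gamma R_j .$$

Squaring (12) and summing over $A$ proves (11), with factor $4(h+1)\Gamma^5+8\Gamma^2$.

**Step 2: coefficients on sets of size $n$.** Let $\Sigma=\sum_{|T|=n}W_T$. By (9), $|\Sigma|\le\sum_{s=0}^n\Sigma_s$, where

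$$\Sigma_s=\sum_{|T|=n,\ W_T\ne0}\ \ \sum_{A\subset T,\ |A|=n-s}|P(A)| .$$

This sum has at most $M\binom ns$ terms, and each $A$ occurs at most $\min\{\binom ds,M\}$ times. Cauchy–Schwarz, (11) and $R_{n-s}\le\sigma^sR_n$ give

$$\Sigma_s^2\le e^{o(N)}MUR_n\cdot\Big[\binom ns\min\Big\{\binom ds,M\Big\}\,\sigma^s\Big].$$

The bracket is at most $\Gamma^2$ for $s\le h$, and at most $1$ for $s>h$ by (8). Hence $\Sigma^2\le e^{o(N)}MUR_n$. On the other hand, $\mathbb E\Sigma\ge\binom dn(\beta/m)^n$. Taking expectations,

$$MV\ge e^{-o(N)}\binom dn\binom mn(\beta/m)^{2n}.\tag{13}$$

**Step 3: the constant.** Up to errors $o(N)$, Stirling's formula and (7) show that the logarithms of the last three factors in (13) are

$$n\log(ed/n),\qquad n(2-t-\log\tau),\qquad2n\log(\beta\tau/n).$$

Their sum is $n\big[3+\log(\tau e^{-t}N^3/n^3)\big]$. Since $N^3/n^3\to4/a$ and $\tau e^{-t}=a/4$, this equals $3n+o(N)=\kappa N+o(N)$. ∎

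### A.5 Proof of Theorem 3.3(b)

Take $n=\lceil4^{-1/3}N\rceil$ disjoint blocks of $b=\lfloor d/n\rfloor$ coordinates, and set any unused coordinates to zero. Let $X$ consist of the $0/1$ vectors with exactly one $1$ in each block, and let $Y=\{0,\beta/n\}^{nb}$. All logits lie in $[0,\beta]$.

Up to a scalar, the kernel matrix is $\mathbf H^{\otimes n}$, where

$$\mathbf H_{i,\varepsilon}=1+u\,\varepsilon_i,\qquad1\le i\le b,\quad\varepsilon\in\{\pm1\}^b,\quad u=\tanh\frac\beta{2n}.$$

We have $2^{-b}\mathbf H\mathbf H^\top=\mathbf 1\mathbf 1^\top+u^2\mathbf I$. In the high-dimensional regime, $b\to\infty$, $u\to0$ and $u\sqrt b\to1$. Therefore

$$\frac{\|\mathbf H\|_*^2}{\|\mathbf H\|_F^2}=\frac{\big(\sqrt{b+u^2}+(b-1)u\big)^2}{b(1+u^2)}\longrightarrow4 .$$

Both norms are multiplicative under tensor products, so Lemma 2.2 gives $MV\ge(4-o(1))^n$. ∎

### A.6 Proof of Theorem 3.4

After shifting and rescaling, both boxes are $\prod_l[0,\sqrt{\mu_l}]$.

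**(a)** Let $\nu$ be uniform on the vertices. The integral in (1) equals $\prod_l(1+e^{-\mu_l})/2=1/v$.

**(b)** Formula (3) factorizes, so consider one coordinate, with $v=2/(1+e^{-\mu})$ and $xy=s\mu$ for $s\in[0,1]$. Summing the series gives

$$r=e^{-2s\mu}\big[v+2e^\mu(e^{s^2\mu}-1)\big]=v\,e^{-2s\mu}\big[(1+e^\mu)e^{s^2\mu}-e^\mu\big].$$

Thus $r\le v$ is equivalent to

$$G(s):=e^{-\mu s^2}+e^{-\mu(1-s)^2}\ \ge\ 1+e^{-\mu}=G(0).$$

Now $G(\frac12+z)=2e^{-\mu/4}e^{-\mu z^2}\cosh(\mu z)$. Its logarithm is concave in $z^2$, because $\tanh(w)/w$ decreases for $w>0$. So the minimum of $G$ on $[0,1]$ is at an endpoint or at the midpoint.

With $c=e^{\mu/4}>1$, the condition $G(\frac12)\ge G(0)$ reads $(c-1)(c^3-c^2-c-1)\le0$. This is exactly $\mu\le\mu^*$. Multiplying over coordinates and using (a) proves $V=v$.

For uniqueness, let $p^*$ be the ZipRF law, so that $p^*_k=\int\mathrm{Poi}_{\mathbf x\circ\mathbf x}(k)\,d\nu(\mathbf x)$. For a DIRF with law $p$, formula (3) gives

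$$\frac Vv\ge\iint e^{-\|\mathbf x-\mathbf y\|^2}r(\mathbf x,\mathbf y)\,d\nu\,d\nu=\sum_k\frac{(p_k^*)^2}{p_k}.$$

The last sum exceeds $1$ unless $p=p^*$.

If $\mu_l>\mu^*$, mix a mass $\epsilon$ at the midpoint into the $l$-th marginal of $\nu$. The $l$-th factor of the integral in (1) then has derivative $2e^{-\mu_l/4}-(1+e^{-\mu_l})<0$ at $\epsilon=0$. Hence $MV>v$.

**(c)** For the lower bound, apply (1) to increasingly fine uniform grids and use $\mu^{-1}\iint_{[0,\sqrt\mu]^2}e^{-(x-y)^2}dx\,dy\le\sqrt{\pi/\mu}$.

For the upper bound, put $n=\lceil\mu+\mu^{2/3}\rceil$. Take i.i.d. coordinates with probabilities proportional to

$$w_0=1,\qquad w_k=\tfrac12\tbinom{2k}k4^{-k}\ \ (1\le k\le n),\qquad w_k=\mathrm{Poi}_\mu(k)\ \ (k>n).$$

Stirling's formula gives $\sum_kw_k=(1+o(1))\sqrt{\mu/\pi}$. Let $\lambda\in[0,\mu]$. In $\sum_k\mathrm{Poi}_\lambda(k)^2/w_k$, the terms with $k\le n$ total at most $e^{-2\lambda}(2\cosh2\lambda-1)\le1$. For $k>n$ we have $\mathrm{Poi}_\lambda(k)\le\mathrm{Poi}_\mu(k)$. The remaining terms therefore total at most $\sum_{k>n}\mathrm{Poi}_\mu(k)$, which is $o(1)$ by Chebyshev's inequality. Now apply (3). ∎

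### A.7 Proof of Theorem 4.1

Suppose $|Z|\le B$ on $\mathcal D_\beta$. Apply Theorem 3.1 on $\Lambda=\{\lambda\ge0:\mathbf 1^\top\lambda\le\beta\}$, using $\Phi(z)=\max\{|z|-Be^{\mathbf 1^\top\lambda},0\}$ at each $\lambda$. This yields one law $p$ with $\mathrm{Poi}_\lambda(k)\le Bp_k$ for all $k$ and all $\lambda\in\Lambda$. Maximizing over $\lambda$ and summing over $k$ gives $B\ge B^*$. By (3), the stated law attains $B^*$.

For $\theta>0$ and $\lambda\in\Lambda$,

$$\mathrm{Poi}_\lambda(k)\le e^{\theta\beta}\prod_l\frac{e^{-(1+\theta)\lambda_l}\lambda_l^{k_l}}{k_l!}\le e^{\theta\beta}\prod_l(1+\theta)^{-k_l}\,\frac{e^{-k_l}k_l^{k_l}}{k_l!}.$$

Since $e^{-j}j^j/j!\le1/e$ for $j\ge1$, summing gives $B^*\le\exp(\theta\beta+d/(e\theta))$. Choose $\theta=\sqrt{d/(e\beta)}$.

Conversely, let $n=\lfloor\sqrt{\beta d/e}\rfloor$. Keep only the indices $k=\mathbf 1_T$ with $|T|=n$, and take $\lambda=(\beta/n)\mathbf 1_T$. This gives

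$$B^*\ge\binom dne^{-\beta}(\beta/n)^n=e^{(2+o(1))n}$$

in the stated regime. ∎

### A.8 Proof of Theorem 4.2

**(a)** Let $\mathbf x$ be $\mathbf 0$ with probability $1/2$, and otherwise a uniformly chosen basis vector. Let $\mathbf y$ be independent and uniform on $\{0,\beta\}^d$. Then $\mathrm{Cov}(\mathbf x)\succeq\mathbf I/(4d)$ and $\mathrm{Cov}(\mathbf y)=\beta^2\mathbf I/4$. So $\mathbf z=\mathbf T\mathbf x+\mathbf T^{-\top}\mathbf y$ has covariance

$$\mathbf C\succeq\frac{\mathbf T\mathbf T^\top}{4d}+\frac{\beta^2}4(\mathbf T\mathbf T^\top)^{-1}\succeq\frac\beta{2\sqrt d}\,\mathbf I .$$

By (2) and Jensen's inequality, $\log r(\mathbf x,\mathbf y)\ge\mathrm{KL}(\mathcal N(\mathbf z,\mathbf I)\,\|\,\mathcal G)$. Let $\mathbf S$ be the covariance of $\mathcal G$. Averaging over the inputs gives

$$\log V\ge\tfrac12\big[\mathrm{tr}\big(\mathbf S^{-1}(\mathbf I+\mathbf C)\big)-d+\log\det\mathbf S\big]\ge\tfrac12\log\det(\mathbf I+\mathbf C).$$

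**(b)** At $\mathbf x\circ\mathbf y=\beta\mathbf e_1$, formula (3) with Poisson rate $c$ gives $\log r=cd+\beta^2/c-2\beta\ge2\beta\sqrt d-2\beta$.

**(c)** For the coordinate law $(1-\eta)\eta^k$, formula (3), or [1, Theorem 3.5], gives

$$r=(1-\eta)^{-d}\prod_le^{-2\lambda_l}I_0(2\lambda_l/\sqrt\eta),$$

where $I_0$ is the modified Bessel function. Using $I_0(t)\le e^t$ and $\eta=(\beta/d)^{2/3}$ gives $\log V\le(3+o(1))N$.

For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with $\log I_0(t)\ge(1-\epsilon)t-C_\epsilon$ for all $t\ge0$. Evaluating at $\lambda=\beta\mathbf e_1$, we get for every $\eta$

$$\log V\ge(1-\epsilon)\big(d\eta+2\beta/\sqrt\eta\big)-2\beta-C_\epsilon\ge3(1-\epsilon)N-o(N).\qquad∎$$

### A.9 Proof of Theorem 4.3

Suppose $V<\infty$, and apply Theorem 3.1 on $\Lambda=\{\lambda:|\mathbf 1^\top\lambda|\le\beta\}$. Then $\sup_{\lambda\in\Lambda}\mathbb EP(\lambda)^2<\infty$.

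Fix a rational $\lambda\in\Lambda$ and a rational $\mathbf u$ with $\mathbf 1^\top\mathbf u=0$. By Fatou's lemma, $\liminf_n|P(\lambda+n\mathbf u)|<\infty$ almost surely. Hence the polynomial $t\mapsto P(\lambda+t\mathbf u)$ is constant almost surely. There are countably many such pairs $(\lambda,\mathbf u)$, so almost surely $P(\lambda)=Q(\mathbf 1^\top\lambda)$ for a univariate polynomial $Q$.

Since $d\ge2$, a nonzero $Q(\mathbf 1^\top\lambda)$ has at least $\deg Q+1$ monomials. Thus $Q$ has degree less than $M$, and its $M$-th finite difference at $0$ with step $\beta/M$ vanishes. Taking expectations gives $(e^{\beta/M}-1)^M=0$, a contradiction. ∎
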